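# Dimension-Free Bounds for the Extreme Solvents of a Suitably Perturbed Quadratic Matrix Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $X^2+BX+C=0$ with arbitrary complex $n\times n$ coefficients of spectral norm at most one. For every $0<\varepsilon\le1$, we prove that there are complex perturbations of $B$ and $C$, of norm at most $\varepsilon$, after which the equation has a dominant and a minimal solvent of norm $O(1/\varepsilon)$. This order is optimal. The condition numbers of the two solvents, and all inverses formed by the doubling algorithm, are bounded by a fixed power of $2/\varepsilon$. In exact arithmetic, the algorithm solves the perturbed equation to accuracy $\eta$ in $O(\log(2/\varepsilon)+\log\log(4/\eta))$ steps. None of these bounds depends on $n$. The same variational argument shows that every matrix of norm at most one is within $\varepsilon$ of a diagonalizable matrix whose eigenprojectors have norm at most $14/\varepsilon$. It is also within $\varepsilon$ of one whose eigenvector matrix has a condition number bounded in terms of $\varepsilon$ alone. We prove that the perturbations exist, but give no method for computing them.

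**Key words.** quadratic matrix equation, extreme solvents, doubling algorithm, spectral dichotomy, approximate diagonalization

**AMS Subject Classification.** 15A24; 15A60; 65F15; 65F35

## 1. Introduction

The subject of this paper is the quadratic matrix equation (QME)
$$AX^2+BX+C=0, \tag{1.1}$$
where $A,B,C\in\mathbb C^{n\times n}$ and $A$ is nonsingular. In a damped mass-spring system, the three coefficients describe mass, damping and stiffness. Solutions of (1.1) are called solvents. Order the eigenvalues of $Q(z)=z^2A+zB+C$ so that $|\lambda_1|\ge\dots\ge|\lambda_{2n}|$, and suppose that $|\lambda_n|>|\lambda_{n+1}|$. A solvent is *dominant* if its eigenvalues are the first $n$ of these, and *minimal* if they are the last $n$. These two are the *extreme* solvents [8].

Eisenfeld [6] obtained two solvents for nonsingular coefficients satisfying
$$4\|B^{-1}A\|\,\|B^{-1}C\|<1. \tag{1.2}$$
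Yu and Dong [16] proposed an M-matrix structure-preserving doubling (MSD) algorithm for the extreme solvents. Under norm conditions of this type, together with sign conditions, they bounded the inverses that it forms and proved quadratic convergence. Their estimates do not involve $n$.

Without such conditions, extreme solvents may fail to exist or be badly conditioned, and doubling may break down. General convergence theorems, such as [11, Theorem 6.1], therefore assume both existence and the absence of breakdown. The numerical choice of a well-conditioned pair of solvents is discussed in [10]. A generic equation has extreme solvents, but genericity gives no estimates. For instance, if the eigenvalues fill a disc, the gap between consecutive moduli is typically of order $1/n$. We ask whether every QME is close to one for which all the relevant quantities are bounded independently of $n$.

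The closest earlier work concerns a single $n\times n$ matrix of norm at most one. Davies [5] asked how well conditioned its eigenvectors can be made by a perturbation of norm $\varepsilon$. Banks, Kulkarni, Mukherjee and Srivastava [4] obtained the bound $4n^{3/2}(1+1/\varepsilon)$, and real perturbations were treated in [9]. Banks, Garza-Vargas, Kulkarni and Srivastava [3] showed that a Gaussian perturbation also keeps the pseudospectrum away from a grid. The bounds in [3, 4, 9] grow polynomially with $n$. To our knowledge, no corresponding bounds independent of $n$ have been published for general matrices.

After multiplying (1.1) by $A^{-1}$ and rescaling $X$, we may assume that
$$A=I,\qquad \|B\|\le1,\qquad \|C\|\le1. \tag{1.3}$$
Perturbations are complex and are measured in this normalization. We prove the following results.

* Within distance $\varepsilon$ of every equation satisfying (1.3), there is one whose extreme solvents exist and have norm $O(1/\varepsilon)$. Their spectra are separated by an annulus on which the inverse of the perturbed polynomial is $O(\varepsilon^{-3})$ (Theorem 3.2).
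* This equation can be chosen so that the MSD algorithm does not break down and all its inverses are bounded by a power of $2/\varepsilon$. The number of steps is bounded independently of $n$ (Theorem 4.1).
* A perturbation of $C$ alone makes the inverse of the polynomial at most $14/\varepsilon$ divided by the distance to the spectrum. The same holds for the resolvent of any matrix of norm at most one (Theorem 5.1).
* For $\varepsilon\le1/2$, the condition number in Davies' problem is at most $\exp(O(\varepsilon^{-2}\log^2(1/\varepsilon)))$ in every dimension (Theorem 5.2).

We choose each perturbation by maximizing a product of eigenvalues or of determinants against a Gaussian weight. The idea that a maximum point of a polynomial stays away from its zeros comes from the proofs of Ball's complex plank theorem [2] given in [7, 13]. The way we locate the maximum is familiar from weighted polynomials [12]. Applied along rank-one lines, these scalar ideas turn a penalty in the Frobenius norm into estimates in the spectral norm.

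We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\rho$ for the spectral radius and $\sigma_{\min}$ for the least singular value. The symbol $\succeq$ denotes the semidefinite order. The letter $c$ denotes a positive absolute constant, which may change between occurrences, and constants in $O(\cdot)$ are absolute. We need three standard facts from [14], the last of which is Vesentini's theorem. The constant function $-\infty$ counts as subharmonic.

**Lemma 1.1** *(a) Let $g$ be subharmonic on $\mathbb C$, with $g(\zeta)-\log(1+|\zeta|)$ bounded above. Then $g(s)\le\log(s/\varepsilon)+\max_{|\zeta|=\varepsilon}g(\zeta)$ for $s\ge\varepsilon>0$.*

*(b) The mean of $\log|1+e^{i\theta}w|$ over $\theta\in[0,2\pi]$ is $\log^+|w|=\max(0,\log|w|)$.*

*(c) If $M(\zeta)$ is a holomorphic matrix function, then $\log\rho(M(\zeta))$ is subharmonic.*

Section 2 contains the variational principle. Sections 3 and 4 deal with the extreme solvents and the doubling algorithm, and Section 5 with the eigenvalue problem. Section 6 tests the sharpness of the bounds, and Section 7 lists what remains open.

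## 2. A variational principle for the perturbation

Call a function $\varphi:\mathbb C^{N\times N}\to[-\infty,\infty)$ *admissible* if it has the following two properties.

1. It is upper semicontinuous and not identically $-\infty$, and $\varphi(E)-N\log(1+\|E\|)$ is bounded above.
2. For every $E$ and all unit vectors $u,v$, the function $g(\zeta)=\varphi(E+\zeta uv^*)$ satisfies the hypotheses of Lemma 1.1(a).

**Lemma 2.1** *Let $\varphi$ be admissible and $\varepsilon>0$. Then*
$$\Phi(E)=\varphi(E)-\frac{\|E\|_F^2}{2\varepsilon^2} \tag{2.1}$$
*attains a finite maximum. Every maximizer $E$ satisfies $\|E\|\le\varepsilon$ and, for all $K$,*
$$\varphi(E+K)-\varphi(E)\le\varepsilon^{-2}\Big(\operatorname{Re}\operatorname{tr}E^*K+\tfrac12\|K\|_F^2\Big), \tag{2.2}$$
$$\frac1{2\pi}\int_0^{2\pi}\varphi(E+e^{i\theta}K)\,d\theta-\varphi(E)\le\frac{\|K\|_F^2}{2\varepsilon^2}. \tag{2.3}$$

**Proof.** Property 1 gives the existence of a maximizer. Inequality (2.2) says that $\Phi(E+K)\le\Phi(E)$, and (2.3) follows by averaging.

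Suppose that $s=\|E\|>\varepsilon$. The singular value decomposition gives $E=E'+suv^*$ with unit vectors $u,v$ and $u^*E'v=0$. Thus $\|E'+\zeta uv^*\|_F^2=\|E'\|_F^2+|\zeta|^2$. By Lemma 1.1(a), there is a $\zeta$ with $|\zeta|=\varepsilon$ and $\varphi(E)\le\varphi(E'+\zeta uv^*)+\log(s/\varepsilon)$. Hence
$$\Phi(E)-\Phi(E'+\zeta uv^*)\le\log\frac s\varepsilon-\frac12\Big(\frac{s^2}{\varepsilon^2}-1\Big)<0,$$
which is a contradiction. □

We shall use (2.3) together with the following implication, valid for $p>0$ and $a\ge0$. It is obtained by taking $s=\varepsilon\sqrt p$:
$$p\log(sa)\le\frac{s^2}{2\varepsilon^2}\ \text{ for all }s>0\quad\Longrightarrow\quad a\le\frac{\sqrt{e/p}}{\varepsilon}. \tag{2.4}$$

## 3. Existence of well-conditioned extreme solvents

The main step is to split the spectrum of an arbitrary matrix after a prescribed number of eigenvalues. Moving the diagonal entries of a Schur form would separate the eigenvalues, but would give no uniform bound for the resolvent.

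**Theorem 3.1** *Let $H\in\mathbb C^{N\times N}$, $\|H\|\le1$, $1\le m<N$ and $0<\varepsilon\le1$. There are a matrix $M$ with $\|M-H\|\le\varepsilon$ and a radius $r\in[\varepsilon/2,2]$ such that*

*(a) $\|(zI-M)^{-1}\|\le128\,\varepsilon^{-3}$ whenever $\big||z|-r\big|\le\varepsilon^2/128$;*

*(b) exactly $m$ eigenvalues of $M$, counted with multiplicity, lie in $|z|>r$, and their spectral projector $P$ satisfies $\|P\|\le2/\varepsilon$.*

**Proof.** Let $\varphi(E)=\log\rho\big(\wedge^m(H+E)\big)$, where $\wedge^m$ denotes the matrix of $m\times m$ minors. Thus $e^{\varphi(E)}$ is the largest modulus of a product of $m$ eigenvalues of $H+E$. Minors are affine along rank-one lines, so $\varphi$ is admissible by Lemma 1.1(c).

Let $E$ maximize (2.1) and put $M=H+E$. Then $\|E\|\le\varepsilon$ and $\|M\|\le2$. In a suitable orthonormal basis,
$$M=\begin{bmatrix}M_1&*\\0&M_2\end{bmatrix},$$
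where $M_1$ carries $m$ eigenvalues of largest modulus. It is nonsingular because $\varphi(E)$ is finite.

We first extract the first-order information from (2.2). For block upper triangular $K$ we have
$$\varphi(E+K)-\varphi(E)\ge\log|\det(I+M_1^{-1}K_{11})|.$$
The linear term of the right-hand side is $\operatorname{Re}\operatorname{tr}M_1^{-1}K_{11}$. It must agree with the linear term in (2.2), since $K$ ranges over a linear space. Therefore
$$E_{11}^*=\varepsilon^2M_1^{-1},\qquad E_{12}=0,\qquad E_{22}=0. \tag{3.1}$$
In particular, $\|M_1^{-1}\|\le1/\varepsilon$.

Next take $K=e^{tS}Me^{-tS}-M$, with $t$ real and $S$ arbitrary. This does not change $\varphi$, so (2.2) gives $\operatorname{Re}\operatorname{tr}E^*(SM-MS)=0$. Hence $E^*$ commutes with $M$. By (3.1),
$$P:=\varepsilon^{-2}ME^*=\begin{bmatrix}I&Y\\0&0\end{bmatrix}$$
for some $Y$. This is a projector which commutes with $M$, and $\|P\|\le2/\varepsilon$.

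We now separate the pseudospectra of $M_1$ and $M_2$. For $0<t\le\varepsilon/2$, let
$$a(t)=\min\{|\lambda|:\sigma_{\min}(M_1-\lambda I)\le t\},\qquad b(t)=\max\{|\mu|:\sigma_{\min}(M_2-\mu I)\le t\}.$$
Then $\varepsilon-t\le a(t)\le2$. Let $\lambda$ and $\mu$ attain these values. There are $K_1,K_2$, of rank at most one and norm at most $t$, such that $\lambda$ is an eigenvalue of $M_1+K_1$ and $\mu$ is an eigenvalue of $M_2+K_2$. Put $K=\operatorname{diag}(K_1,K_2)$ and $w=\operatorname{tr}M_1^{-1}K_1$. Then $|w|\le t/\varepsilon\le1/2$ and $\det(M_1+K_1)=(1+w)\det M_1$.

Replacing $\lambda$ by $\mu$ in the product of the eigenvalues of $M_1+K_1$, we find
$$\varphi(E+K)-\varphi(E)\ge\log|1+w|+\log|\mu/\lambda|.$$
By (2.2), (3.1) and the inequality $|\log(1+w)-w|\le|w|^2$,
$$\log\frac{b(t)}{a(t)}\le\operatorname{Re}w-\log|1+w|+\frac{t^2}{\varepsilon^2}\le\frac{2t^2}{\varepsilon^2}.$$
Since $e^x-1\le2x$ on $[0,1/2]$, it follows that
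$$b(t)-a(t)\le 8t^2/\varepsilon^2. \tag{3.2}$$

The least singular values above are 1-Lipschitz in $\lambda$ and $\mu$. Put $\delta=\varepsilon^2/32$. Moving the extremal points radially gives $a(2\delta)\le a(\delta)-\delta$ and $b(2\delta)\ge b(\delta)+\delta$. So (3.2) with $t=2\delta$ yields
$$a(\delta)-b(\delta)\ge2\delta-32\delta^2/\varepsilon^2=\delta.$$

Take $r=a(\delta)-\delta/2$, which lies in $[\varepsilon/2,2]$. The annulus $\big||z|-r\big|\le\delta/4$ separates the spectra of $M_1$ and $M_2$. Thus $P$ is the spectral projector in (b). Both blocks have resolvents of norm at most $1/\delta$ on the annulus. Since $P$ commutes with $M$,
$$(zI-M)^{-1}=\begin{bmatrix}I\\0\end{bmatrix}(zI-M_1)^{-1}\begin{bmatrix}I&Y\end{bmatrix}+\begin{bmatrix}-Y\\I\end{bmatrix}(zI-M_2)^{-1}\begin{bmatrix}0&I\end{bmatrix}.$$
The norm of this matrix is at most $2\|P\|/\delta\le128\,\varepsilon^{-3}$. □

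We apply this theorem to the companion matrix
$$H=\begin{bmatrix}0&I\\-C&-B\end{bmatrix}, \tag{3.3}$$
which has norm at most $2$ under (1.3). A matrix $X$ is a solvent exactly when its graph $\{(x,Xx)\}$ is invariant under $H$. The next lemma supplies two elementary changes of basis.

**Lemma 3.1** *(a) Let $H$ be as in (3.3) and $\|M-H\|\le t\le1/2$. There is a matrix $L$ with first block row $[\,I\ \ 0\,]$ and $\|L-I\|\le t$ such that $LML^{-1}$ is a companion matrix.*

*(b) Let $U,V$ be square, with $\|U\|,\|V\|\le2$ and $U^*U+V^*V\succeq I/4$. For $0<s\le1$, there is a $K$ with $\|K\|=s$ and $\sigma_{\min}(U+KV)\ge s/8$.*

**Proof.** (a) Take $L=\begin{bmatrix}I&0\\M_{11}&M_{12}\end{bmatrix}$. Then $[\,I\ \ 0\,]LM=[\,0\ \ I\,]L$.

(b) Write $U=W_1|U|$ and $V=W_2|V|$ in polar form with unitary $W_i$, and take $K=sW_1W_2^*$. Then $U+KV=W_1(|U|+s|V|)$, and
$$|U|+s|V|\succeq\tfrac s2(|U|^2+|V|^2)\succeq\tfrac s8I.\qquad\square$$

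**Theorem 3.2** *Assume (1.3) and let $0<\varepsilon\le1$. There are complex matrices $\tilde B,\tilde C$ with $\|\tilde B-B\|\le\varepsilon$ and $\|\tilde C-C\|\le\varepsilon$ such that $X^2+\tilde BX+\tilde C=0$ has a dominant solvent $X_1$ and a minimal solvent $X_2$. With $\tilde Q(z)=z^2I+z\tilde B+\tilde C$ and some $r\in[\varepsilon/c,4]$, the following hold.*

*(a) $\|X_1\|$, $\|X_2\|$ and $\|(X_1-X_2)^{-1}\|$ are at most $c/\varepsilon$.*

*(b) The annulus $\big||z|-r\big|\le\varepsilon^2/c$ separates the spectra of $X_1$ and $X_2$, and $\|\tilde Q(z)^{-1}\|\le c\,\varepsilon^{-3}$ on it.*

*(c) $\|(X_2/r)^j\|$ and $\|(rX_1^{-1})^j\|$ are at most $c\,\varepsilon^{-4}\exp(-j\varepsilon^2/c)$ for all $j\ge0$.*

*(d) For $i=1,2$, the Fréchet derivative $K\mapsto(X_i+\tilde B)K+KX_i$ has an inverse of norm at most $c\,\varepsilon^{-8}$.*

**Proof.** Put $t=\varepsilon/c_0$, where $c_0$ is a sufficiently large absolute constant. Apply Theorem 3.1 to $H/2$, with $m=n$ and tolerance $t$, and multiply the result by $2$. We obtain $M$ with $\|M-H\|\le2t$ and a radius $r\in[t,4]$. The resolvent of $M$ is $O(t^{-3})$ for $\big||z|-r\big|\le\omega:=t^2/64$, and $\|P\|\le2/t$.

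Let the columns of $\begin{bmatrix}U_1\\V_1\end{bmatrix}$ and $\begin{bmatrix}U_2\\V_2\end{bmatrix}$ be orthonormal bases of the range and the kernel of $P$. Apply Lemma 3.1(b) to $(U_1,V_1)$ with $s=t$, obtaining $K_1$. Then apply it to $(U_2+K_1V_2,V_2)$ with $s=t/16$, obtaining $K_2$. The sum $K=K_1+K_2$ satisfies
$$\|K\|\le2t,\qquad \sigma_{\min}(U_i+KV_i)\ge t/128\quad(i=1,2).$$

Let $S=\begin{bmatrix}I&K\\0&I\end{bmatrix}$, and let $L$ be given by Lemma 3.1(a) for $SMS^{-1}$. Then $LS=I+O(t)$, and $\tilde H=(LS)M(LS)^{-1}$ is a companion matrix within $O(t)$ of $H$. It defines $\tilde B$ and $\tilde C$, and the choice of $c_0$ makes both perturbations at most $\varepsilon$.

The two spectral subspaces of $\tilde H$ have bases of norm $O(1)$ whose upper blocks are $U_i+KV_i$. They are therefore the graphs of solvents $X_1,X_2$ of norm $O(1/t)$. The subspaces are complementary, so $X_1-X_2$ is nonsingular and
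$$(LS)P(LS)^{-1}=\begin{bmatrix}I\\X_1\end{bmatrix}(X_1-X_2)^{-1}\begin{bmatrix}-X_2&I\end{bmatrix}.$$
The upper right block of this identity completes the proof of (a). The upper right block of $(zI-\tilde H)^{-1}$ is $\tilde Q(z)^{-1}$, which gives (b).

It remains to deduce (c) and (d) from (a) and (b). With $Y_i=-\tilde B-X_i$ we have $\tilde Q(z)=(zI-Y_i)(zI-X_i)$. Hence the resolvents of $X_i$ and $Y_i$ are $O(\varepsilon^{-4})$ on the annulus. Cauchy's formula on its two boundary circles gives, for $j\ge1$,
$$\|X_2^j\|\le c\,\varepsilon^{-4}(r-\omega)^{j+1},\qquad \|X_1^{-j}\|\le c\,\varepsilon^{-4}(r+\omega)^{1-j}.$$
This proves (c). The spectra of $X_i$ and $Y_i$ lie on opposite sides of $|z|=r$. So the solution of $KX_i-Y_iK=R$ is
$$K=\pm\frac1{2\pi \mathrm i}\oint_{|z|=r}(zI-Y_i)^{-1}R\,(zI-X_i)^{-1}\,dz,$$
which proves (d). □

## 4. Convergence of the doubling algorithm

For $A=I$, the algorithm of [16], which is a form of cyclic reduction, reads as follows.

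**Algorithm 4.1** (MSD algorithm)

Step 1: Set $F=-B^{-1}C$, $E_0=G_0=I$, $S_0=0$ and $T_0=B^{-1}$.

Step 2: For $k\ge0$, form $W_k=G_k+FS_k$ and
$$\begin{aligned}E_{k+1}&=E_kW_k^{-1}FE_k,& G_{k+1}&=G_k+T_kW_k^{-1}FE_k,\\ S_{k+1}&=S_k+E_kW_k^{-1}T_k,& T_{k+1}&=-T_kW_k^{-1}T_k.\end{aligned}$$

Theorem 3.2 controls the late steps of this iteration, but an early $W_k$ could still be nearly singular. To deal with this, we express the iterates through the solvents.

**Lemma 4.1** *Let $X_1$ and $X$ be solvents of (1.1) with $A=I$, and let $X_1$ be nonsingular. Put $Z=X_1^{-1}$ and $\Delta=X_1-X$. Suppose that $D_q=I-X^qZ^q$ is nonsingular for $q=1,2,4,\dots$. Then Algorithm 4.1 is well defined, $B^{-1}=-D_1ZD_2^{-1}$, and for $q=2^k$,*
$$X-B(G_k-I)=\Delta Z^qD_q^{-1}X^q,\qquad Z+S_k=(I-ZX)X^{q-1}Z^qD_q^{-1}, \tag{4.1}$$
$$T_k=B^{-1}\Delta Z^qD_q^{-1},\qquad E_k=(I+S_kX)X^{q-1}, \tag{4.2}$$
$$W_k^{-1}=-D_q\,(I+Z^qD_{2q}^{-1}X^{2q}Z^q)\,(I-Z^qX^q)\,\Delta^{-1}B. \tag{4.3}$$

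**Proof.** Subtracting $(X^2+BX+C)Z^2=0$ from $I+BZ+CZ^2=0$ gives $D_2=-BD_1Z$. This proves the formula for $B^{-1}$. Also, $\Delta=D_1X_1$ is nonsingular.

Put $G=I+B^{-1}X$, so that $F=GX$. We prove by induction that the iterates exist and satisfy the following identities, versions of which appear in [16, Section 4]:
$$\begin{aligned}E_k&=(I+S_kX)X^{q-1},& G-G_k&=T_kX^q,\\ Z+S_k&=E_kZ^q,& T_k&=(FZ-G_k)Z^q.\end{aligned} \tag{4.4}$$
They hold for $k=0$. If they hold for $k$, then
$$FE_k=W_kX^q+T_kX^{2q},\qquad T_k=FE_kZ^{2q}-W_kZ^q, \tag{4.5}$$
and also $T_kD_q=-GD_1Z^q$. The case $k=0$ of the last identity shows that $-GD_1=B^{-1}\Delta$. Hence (4.2) holds and $T_k$ is nonsingular.

Eliminating $FE_k$ from (4.5) gives $T_kD_{2q}=-W_kD_qZ^q$. Thus $W_k$ is nonsingular and
$$W_k^{-1}=-D_q\,(Z^qD_{2q}^{-1}Z^{-q})\,(Z^qD_qZ^{-q})\,\Delta^{-1}B,$$
which is (4.3). Substitute the first identity of (4.5) for the final factor $FE_k$ in the updates of $E_k$ and $G_k$. Substitute the second for the final factor $T_k$ in the updates of $S_k$ and $T_k$. This gives (4.4) for $k+1$.

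The first formula in (4.1) follows from $G-G_k=T_kX^q$. The second follows from
$$Z+S_k=\big[(I-ZX)+(Z+S_k)X\big]X^{q-1}Z^q.\qquad\square$$

**Theorem 4.1** *Assume (1.3) and let $0<\varepsilon\le1$. The matrices $\tilde B,\tilde C$ in Theorem 3.2 can be chosen so that Algorithm 4.1, applied to them, is well defined and has the following properties.*

*(a) For every $k$, the norms of $\tilde B^{-1}$, $W_k^{-1}$, $G_k$, $S_k$, $r^{-2^k}E_k$ and $r^{2^k}T_k$ are at most $(2/\varepsilon)^c$.*

*(b) For every $k$,*
$$\|\tilde B(G_k-I)-X_2\|+\|S_k+X_1^{-1}\|\le(2/\varepsilon)^c\exp(-2^k\varepsilon^2/c).$$

*In particular, the error in (b) is at most $\eta\in(0,1]$ after $2\log_2(1/\varepsilon)+\log_2\log(2/(\varepsilon\eta))+O(1)$ steps.*

**Proof.** Apply Theorem 3.2 with $\varepsilon/2$, and write $X=X_2$ and $Z=X_1^{-1}$. We shall replace $X$ by a nearby similar matrix for which every $D_q^{-1}$ is bounded.

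By Theorem 3.2(c),
$$\beta:=\sum_{j\ge0}\|X^j\|\,\|Z^j\|=O(\varepsilon^{-10}).$$
There is also a positive integer $\ell=O(\log(2/\varepsilon))$ such that $\|X^q\|\|Z^q\|\le1/6$ for all $q\ge2^\ell$. The linear map $\mathcal L_q(V)=V-Z^qVX^q$ has the inverse $R\mapsto\sum_{j\ge0}Z^{qj}RX^{qj}$. This inverse increases the Frobenius norm by a factor of at most $\beta$. Consider
$$\varphi(K)=\frac1{2\ell}\sum_{k=0}^{\ell-1}\log\big|\det\mathcal L_{2^k}(I+K)\big|.$$
Each determinant is a nonzero polynomial in $K$. Its degree along a rank-one line is at most two, because $\mathcal L_q(uv^*)$ has rank at most two. So $\varphi$ is admissible.

Apply Lemma 2.1 with tolerance $\tau=\varepsilon^7/c_1$, where $c_1\ge2$ is a sufficiently large absolute constant. Let $K$ be a maximizer and put $V=I+K$. Then $\|K\|\le\tau$ and $\|V\|\|V^{-1}\|\le3$.

Fix $q=2^k<2^\ell$ and unit vectors $u,v$. Use (2.3) in the direction $s\mathcal L_q^{-1}(uv^*)$. By Lemma 1.1(b), the $k$th logarithm in $\varphi$ increases on average by $\log^+(s|v^*\mathcal L_q(V)^{-1}u|)$. The other logarithms do not decrease on average, since they are subharmonic along every complex line. Hence
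$$\frac1{2\ell}\log\big(s|v^*\mathcal L_q(V)^{-1}u|\big)\le\frac{s^2\beta^2}{2\tau^2}\qquad(s>0),$$
and (2.4) gives $\|\mathcal L_q(V)^{-1}\|\le\beta\sqrt{2e\ell}/\tau$.

Put $\hat X=VXV^{-1}$. Then $I-Z^q\hat X^q=\mathcal L_q(V)V^{-1}$, and $\|Z^q\hat X^q\|\le1/2$ for $q\ge2^\ell$. The identity $(I-\hat X^qZ^q)^{-1}=I+\hat X^q(I-Z^q\hat X^q)^{-1}Z^q$ now yields
$$\|(I-\hat X^qZ^q)^{-1}\|\le(2/\varepsilon)^c,\qquad q=1,2,4,\dots. \tag{4.6}$$

The residual $R=\hat X^2+\tilde B\hat X+\tilde C$ is $O(\tau\varepsilon^{-2})$. Define
$$\hat B=\tilde B+R(X_1-\hat X)^{-1},\qquad \hat C=\tilde C-R(X_1-\hat X)^{-1}X_1.$$
Then $X_1$ and $\hat X$ are solvents for $\hat B,\hat C$. Since $\hat X-X=O(\tau/\varepsilon)$, Theorem 3.2(a) persists. The coefficients have changed by $O(\tau\varepsilon^{-4})=O(\varepsilon^3/c_1)$. For large $c_1$, the total perturbation is therefore at most $\varepsilon$, and Theorem 3.2(b) persists by a Neumann series. Parts (c) and (d) follow as before.

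Rename $\hat B,\hat C,\hat X$ as $\tilde B,\tilde C,X_2$. Insert (4.6) and Theorem 3.2(a), (c) into Lemma 4.1. In (4.1) and (4.3) the powers of $r$ cancel, apart from one factor $1/r\le c/\varepsilon$. In (4.2) the stated scalings have the same effect. This proves (a) and (b). □

**Remark 4.1.** Yu and Dong asked whether their assumption $B^{-1}C\ge0$ is needed for convergence. For nonsingular coefficients with $\|B^{-1}A\|+\|B^{-1}C\|<1$, the estimates of [16, Section 2] give $\|X\|<1$ and $\|Z\|<1$. Lemma 4.1 then shows convergence without any sign assumption.

## 5. Conditioning of the eigenvalue problem

We now use the variational principle to control the whole spectrum.

**Lemma 5.1** *Let $L(z)$ be a continuous square matrix function on a compact set $\Omega\subset\mathbb C$. Let $\mu$ be a probability measure on $\Omega$, and let $\varepsilon>0$. There is a constant matrix $E$ with $\|E\|\le\varepsilon$ such that $L(z)+E$ is nonsingular $\mu$-almost everywhere and*
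$$\int\log^+\big(s\,|v^*(L(z)+E)^{-1}u|\big)\,d\mu(z)\le\frac{s^2}{2\varepsilon^2} \tag{5.1}$$
*for all unit vectors $u,v$ and all $s>0$.*

**Proof.** Put $\varphi(E)=\int\log|\det(L(z)+E)|\,d\mu$. This function is finite at large multiples of $I$, and it is upper semicontinuous by Fatou's lemma. The determinant is affine along rank-one lines, with coefficients bounded on $\Omega$. By Fubini's theorem, $\varphi$ is therefore admissible. At a maximizer, $\varphi$ is finite. Inequality (2.3) with $K=suv^*$, together with Lemma 1.1(b), gives (5.1). □

**Theorem 5.1** *Let $0<\varepsilon\le1$. Let $L(z)=Q(z)$ with (1.3), or $L(z)=H-zI$ with $\|H\|\le1$. There is an $E$ with $\|E\|\le\varepsilon$ such that*
$$\|(L(z)+E)^{-1}\|\le\frac{14}{\varepsilon\,\operatorname{dist}(z,\Lambda)}\qquad(z\notin\Lambda),$$
*where $\Lambda$ is the set of zeros of $\det(L(z)+E)$. In particular, in the second case $H+E$ is diagonalizable, and the spectral projector of each eigenvalue has norm at most $14/\varepsilon$.*

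**Proof.** Apply Lemma 5.1 with normalized area measure on the disc $\Omega=\{|z|\le8\}$. In both cases $\Lambda$ lies in $|z|\le2$. Put $d=\operatorname{dist}(z,\Lambda)\le|z|+2$.

If $|z|\le3$, the open disc of radius $d$ about $z$ lies in $\Omega$ and has measure $d^2/64$. The function $g=v^*(L+E)^{-1}u$ is holomorphic on it. The submean inequality and (5.1) give
$$\frac{d^2}{64}\log(s|g(z)|)\le\frac{s^2}{2\varepsilon^2}.$$
By (2.4), $|g(z)|\le8\sqrt e/(\varepsilon d)\le14/(\varepsilon d)$.

If $|z|>3$, then $\sigma_{\min}(L(z)+E)\ge|z|-2\ge d/5$. This proves the bound. It implies that all poles of $(L+E)^{-1}$ are simple, with residues of norm at most $14/\varepsilon$. □

There may be as many eigenprojectors as the dimension, so this theorem does not give a uniform bound for the eigenvector matrix. For that, we first keep the pseudospectrum away from a grid.

**Lemma 5.2** *Let $H$ be a square matrix and $0<\varepsilon\le1$. Let $\Gamma$ be a finite union of segments, each of length at least one, whose lengths sum to $\ell$. There is an $E$ with $\|E\|\le\varepsilon$ and $\|(H+E-zI)^{-1}\|\le22\,\ell/\varepsilon^2$ for all $z\in\Gamma$.*

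**Proof.** Put $\tau=\varepsilon^2/(8e\ell)$. Choose $k\le2\ell/\tau$ points $z_j$ such that every point of $\Gamma$ is within $\tau$ of one of them. Apply Lemma 5.1 with the uniform measure on these points. By (2.4),
$$\sigma_{\min}(H+E-z_jI)\ge\varepsilon/\sqrt{ek}\ge2\tau.$$
Hence $\sigma_{\min}(H+E-zI)\ge\tau$ on $\Gamma$. □

**Theorem 5.2** *Let $H$ be a complex square matrix with $\|H\|\le1$, and let $0<\varepsilon\le1/2$. There is a matrix $M=VDV^{-1}$ with $\|M-H\|\le\varepsilon$, where $D$ is diagonal with at most $c\,\varepsilon^{-2}\log(1/\varepsilon)$ distinct diagonal entries and*
$$\|V\|\,\|V^{-1}\|\le\exp\big(c\,\varepsilon^{-2}\log^2(1/\varepsilon)\big).$$

**Proof.** Put $h=1/\lceil6/\varepsilon\rceil$ and divide the square $[-3,3]^2$ into cells of side $h$. By Lemma 5.2, there is an $E$ with $\|E\|\le h$ such that the resolvent of $H+E$ is $O(h^{-3})$ on the grid lines. Take a block Schur form of $H+E$ with one diagonal block for each cell that contains eigenvalues. The resolvent bound passes to each diagonal block.

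Write one such block as $z_0I+N$, where $z_0$ is the centre of its cell. We approximate $N$ by a nilpotent matrix of low index. The argument uses Rota's renorming [15] and follows the idea of the nilpotent approximations in [1]. Cauchy's formula on the boundary of the cell gives $\|N^j\|\le ch^{-2}(h/\sqrt2)^j$. Therefore
$$G=\sum_{j\ge0}h^{-2j}(N^*)^jN^j$$
satisfies $I\preceq G\preceq ch^{-4}I$ and $N^*GN\preceq h^2G$. Thus $\|G^{1/2}NG^{-1/2}\|\le h$.

For integers $a\ge0$, let $\Pi_a$ be the spectral projector of $G^{1/2}$ for $[2^a,2^{a+1})$. Only $O(\log(1/h))$ of these are nonzero, and
$$\|\Pi_aN\Pi_b\|\le2^{b+1-a}h.$$
The block diagonal with $a-b=j$ has norm at most $2^{1-j}h$. Hence the sum of all blocks with $a\ge b$ has norm at most $4h$. Deleting them leaves a strictly block upper triangular matrix.

Do this in every cell. The changes lie in different diagonal blocks, so together they have norm at most $4h$. In an orthonormal basis, the result is block upper triangular with $p=O(h^{-2}\log(1/h))$ diagonal blocks, each a multiple of the identity. Add $j\gamma I$ to the $j$th block, where $\gamma=h/(4p)$. We obtain a matrix $M$ with $\|M-H\|\le6h\le\varepsilon$, whose diagonal scalars $d_1,\dots,d_p$ are at least $\gamma$ apart. Since $\prod_j(M-d_jI)=0$, the matrix $M$ is diagonalizable.

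Write $M=D+U$, with $U$ strictly block upper triangular and $\|U\|=O(1)$. Then
$$(zI-M)^{-1}=\sum_{j=0}^{p-1}\big((zI-D)^{-1}U\big)^j(zI-D)^{-1}.$$
Integration over circles of radius $\gamma/2$ shows that each eigenprojector has norm at most $(c/\gamma)^p$. Form $V$ from orthonormal bases of the $p$ eigenspaces. Then $\|V\|\le\sqrt p$ and $\|V^{-1}\|\le\sqrt p\,(c/\gamma)^p$, which gives the stated bound. □

**Remark 5.1.** By scaling and Lemma 3.1(a), Theorem 5.2 also holds for the companion matrix (3.3) under (1.3), with perturbations of $B$ and $C$ only. Every normalized damped system is thus close to a complex one whose modal basis has a condition number bounded independently of $n$.

**Remark 5.2.** For the undamped equation with $\|C\|\le1$, apply Lemma 5.2 to $H=-C$ and $\Gamma=[-3,0]$. Cauchy's formula on the boundary of the slit disc $\{|z|<3\}\setminus\Gamma$ gives a square root $X$ of $-C+E$. It satisfies $\|X\|=O(\varepsilon^{-2})$ and $\|X^2+C\|\le\varepsilon$.

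## 6. Examples

Throughout this section, $\varepsilon$ is sufficiently small.

**Example 6.1** Let $Q(z)=\operatorname{diag}(z^2-1,z^2)$. The spectral subspace of (3.3) for the two smallest eigenvalues contains $(0,e_2)$. A perturbation of size $\varepsilon$ changes its projector by $O(\varepsilon)$. So the graph of any minimal solvent of the perturbed equation contains a vector $(x,y)$ with $\|x\|=O(\varepsilon)$ and $\|y\|\ge1/2$. Hence $\|X_2\|\ge1/(c\varepsilon)$. The same argument with $(0,e_1)$ applies to $X_1$. The bounds for the solvent norms in Theorem 3.2 are therefore of optimal order.

**Example 6.2** Consider $x^2+1=0$. After a small real perturbation, its roots still have equal modulus, so complex perturbations are necessary. After a complex perturbation of size $\varepsilon$, we have $|x_2/x_1|\ge1-c\varepsilon$ and $|x_1-x_2|\ge1$. If extreme solvents exist, (4.1) shows that the error is at least $\frac12(1-c\varepsilon)^{2^k}$. Accuracy $1/4$ therefore requires $\log_2(1/\varepsilon)-O(1)$ steps. The leading term of the step count in Theorem 4.1 is optimal within a factor of two.

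**Example 6.3** Let $H$ be a nilpotent Jordan block of fixed order $N\ge2$, a test case also used in [4, 5]. Let $M$ be diagonalizable, with $\|M-H\|\le\varepsilon$ and eigenprojectors of norm at most $\beta$. Then
$$\rho(M)^N\le\|M^N\|\le2N\varepsilon,\qquad \tfrac12\le\|M^{N-1}\|\le N\beta\,\rho(M)^{N-1}.$$
So $\beta\ge(2N)^{-2}\varepsilon^{-1+1/N}$. Since $N$ is arbitrary, the exponent of $\varepsilon$ in the matrix case of Theorem 5.1 cannot be improved.

**Example 6.4** Let $H$ be diagonal, with at least $\varepsilon^{-2}/c$ entries in the unit disc that are $3\varepsilon$ apart. By the Bauer–Fike theorem and continuity, every matrix within $\varepsilon$ of $H$ has an eigenvalue within $\varepsilon$ of each entry. The number of distinct eigenvalues in Theorem 5.2 is thus optimal up to the logarithm.

## 7. Concluding remarks

Conditions such as (1.2) give extreme solvents and a convergent doubling iteration, with estimates that do not depend on the size of the system. We have shown that every normalized QME is within $\varepsilon$ of one with these properties, at a cost polynomial in $1/\varepsilon$.

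The results concern the perturbed equation and exact arithmetic. The perturbations are built from global maximizers, and they need not preserve symmetry, sparsity or signs. The bound in Theorem 5.2 is exponential, so it improves on [4] only when the dimension is very large compared with $1/\varepsilon$. We have not determined whether a polynomial bound holds there in every dimension. Nor have we determined whether, for general $B$, a perturbation of $C$ alone always produces a solvent whose norm is bounded independently of $n$.
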